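# Beyond the Product Rate: Optimal Orthogonal Signals for Conditional Marginal Effects When Noise Moments Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

The OE-CATE estimator of Zheng and Yin builds a conditional marginal effect from three black-box fits: the propensity score, the marginal outcome regression and the conditional average treatment effect, with errors $q$, $r$ and $s$. This paper asks how much can be extracted from those fits. The answer depends on the number $J$ of known conditional moments of the outcome noise, and on the norm $L^p$ that bounds the errors. For fitted effects bounded away from zero and known error bounds, we determine the minimax rate, in the worst case over fits, for every finite $J$ and every $p\ge2$.

Apart from the usual regression error, the rate is $\min\{s,q(q+r+s)\}$ when $J=1$, so the product rate $q(r+s)$ stated for OE-CATE is in general unattainable. With known variance and $L^2$ errors, it is exactly $\min\{s,q(r+s)\}$. With known variance and $p>2$, new signals that are polynomial in the outcome can beat the product rate by a power of $n$. Under known Gaussian noise and uniform errors with generic polynomial rates, we also find the exact minimax variance for a stratum effect in the root-$n$ regime.

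## 1 Introduction

Applied researchers often want to know how the effect of a binary treatment varies with a moderator. A common strategy is to fit nuisance functions by machine learning, combine them into an orthogonal signal, and regress that signal on the moderator. Zheng and Yin propose to build the signal from the propensity score, the marginal outcome regression and a direct estimate of the conditional average treatment effect (CATE). They call the result OE-CATE. They state that its first-stage error is governed by the product $q(r+s)$ of the corresponding errors, and they leave the study of other orthogonal signals to future work.

In this paper, we ask which signal makes the best use of these three fits. Our starting point is that they turn the outcome into a second measurement of the propensity score. Write $m$ for the marginal regression, $\tau$ for the CATE and $e$ for the propensity score. Then
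$$Y-m(V)-W\tau(V)=-e(V)\tau(V)+\text{noise}.$$
If some moments of the noise are known, powers of the residual carry information about the first-stage errors. OE-CATE is linear in the outcome and discards this information.

We obtain three results. They assume that the fitted CATE is bounded away from zero and that the error bounds are known. The CATE itself need not follow any model.

First, we find the minimax rate for every finite number $J$ of known noise moments and every error norm $L^p$, $2\le p\le\infty$, taken conditionally on the moderator. Without information on the noise, a term $q^2$ must be added to the product. Knowing the variance removes this term. Under $L^2$ error bounds, no finite number of further moments helps.

Second, the product rate stops being a barrier once the variance is known and $p>2$. We construct three families of signals that attain the optimal rate throughout. With known Gaussian noise and polynomially decaying uniform errors, the first-stage contribution is
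$$\min\big\{s,\ (q\wedge s)^2+(q\wedge r)(q+r+s)\big\}.$$
Given a good marginal regression, an $n^{-1/4}$ rate for *either* the propensity score *or* the CATE then suffices. The other may converge at an arbitrarily slow polynomial rate.

Third, in that Gaussian model we compute the exact asymptotic minimax variance for a stratum effect, for all but boundary exponents in the root-$n$ regime. It shows what the weaker rate conditions cost relative to the oracle.

Section 2 defines the target and reviews earlier approaches. Section 3 presents the signals and their theory, Section 4 works through two examples, and Section 5 concludes. All proofs are in the appendix.

## 2 The Conditional Marginal Effect

### 2.1 Definition

We observe $n$ independent copies of $(Y,W,V)$, where $W\in\{0,1\}$, $Y=Y^{(W)}$ and $V=(X,Z)$. Here $X\in[0,1]^k$ is the moderator and $Z$ collects the other covariates. The nuisance functions are
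$$e_0(v)=\mathbb P(W=1\mid V=v),\quad m_0(v)=\mathbb E[Y\mid V=v],\quad \tau_0(v)=\mathbb E[Y^{(1)}-Y^{(0)}\mid V=v].$$
The target is the conditional marginal effect $g_0(x)=\mathbb E[\tau_0(V)\mid X=x]$ at a point $x_0$. We allow $k=0$. The target is then the average effect, or the effect within one stratum of a discrete moderator.

### 2.2 First-Order Approach

The augmented inverse propensity weighting (AIPW) signal is due to Robins, Rotnitzky and Zhao (1994). Semenova and Chernozhukov (2021) and Kennedy (2023) study its regression on covariates. OE-CATE rewrites it in terms of $(e,m,\tau)$, a form that also appears in Athey and Wager (2019).

We measure optimality in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), where only the accuracy of the fits is known. In this framework, Jin and Syrgkanis (2025) prove that AIPW is optimal given fits of the propensity score and the treatment-specific regressions.

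The closest result to ours is by Jin, Mackey and Syrgkanis (2025). For a constant effect and a binary treatment, they show that the optimal rate given fits of $(e,m)$ is $n^{-1/2}+q(q+r)$. Kennedy et al. (2024, Remark 1) find a similar cost of using $m$ under Hölder smoothness. These lower bounds assume no known noise moments beyond the mean. Our case $J=1$ is their natural extension to three fits, and our main contribution concerns $J\ge2$.

### 2.3 Higher-Order Approach

Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) improve on first-order rates for a constant effect by exploiting non-Gaussian *treatment* noise that is independent of the covariates. That independence fails for a binary treatment with a varying propensity score. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the rates in the partially linear model by separating the approximation and stochastic errors of the learners.

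Bonhomme, Jochmans and Weidner (2024), following Waterman and Lindsay (1996), construct higher-order orthogonal moments by projection on derivatives of a likelihood, the basis of Bhattacharyya (1946). Our efficient signal uses the same device. In our problem, however, no signal is orthogonal to second order in all directions. The task is to decide which terms of the bias can be removed together.

## 3 Polynomial Orthogonal Estimators

### 3.1 Assumptions

We treat the fits $\widehat e,\widehat m,\widehat\tau$ as fixed functions, as they are after conditioning on a training fold. Their errors are
$$a=e_0-\widehat e,\qquad u=m_0-\widehat m,\qquad t=\tau_0-\widehat\tau.$$
Let $\|f\|_p=\operatorname{ess\,sup}_x\mathbb E[|f(V)|^p\mid X=x]^{1/p}$, with the uniform norm for $p=\infty$. Fix $c\in(0,1/3]$ and $\gamma>0$.

**Assumption 1 (Identification).** $(Y^{(1)},Y^{(0)})\perp W\mid V$ and $c/2\le e_0\le1-c/2$.

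**Assumption 2 (Moderator).** The density of $X$ lies in $[c,1/c]$, and $g_0$ has $\gamma$-Hölder norm at most $2/c$.

**Assumption 3 (First Stage).** The fits satisfy $c\le\widehat e\le1-c$ and $c\le|\widehat\tau|\le1/c$. The errors are bounded by one in absolute value, and $\|a\|_p\le q$, $\|u\|_p\le r$, $\|t\|_p\le s$ for known $q,r,s\in(0,1]$.

The lower bound on $|\widehat\tau|$ is what makes the outcome informative about the propensity score.

Let $\epsilon=Y-\mathbb E[Y\mid W,V]$. Let $\Phi$ be a known law with mean zero, variance $\sigma^2$, infinite support and all moments finite.

**Assumption 4 ($J$ Known Moments).** $\mathbb E[\epsilon^j\mid W,V]=\int y^j\,d\Phi(y)$ for $1\le j\le J$, and $\mathbb E[\epsilon^{2J}\mid W,V]\le2\int y^{2J}d\Phi(y)$.

For $J=1$ this only bounds the variance. For $J=2$ the variance is known. We write $J=\infty$ for the model $\epsilon\mid W,V\sim\mathcal N(0,\sigma^2)$ with $\sigma$ known.

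The minimax risk is
$$\mathcal R_n=\sup_{\widehat e,\widehat m,\widehat\tau}\ \inf_{\widehat g}\ \sup_P\ \mathbb E_P|\widehat g(x_0)-g_0(x_0)|,$$
where the fits and the law $P$ range over Assumptions 1–4.

### 3.2 The OE-CATE Signal

Put $R=Y-\widehat m$, $\widehat\epsilon=R-(W-\widehat e)\widehat\tau$, $D=\widehat e(1-\widehat e)$ and $\kappa=1-2\widehat e$. The signal of Zheng and Yin is
$$\Lambda^{\rm CATE}=\widehat\tau+(W-\widehat e)\,\widehat\epsilon/D.$$
We call $B=\mathbb E[\Lambda\mid V]-\tau_0(V)$ the *bias* of a signal $\Lambda$.

**Lemma 1 (Bias of OE-CATE).** *The bias of $\Lambda^{\rm CATE}$ is $a(u+\kappa t-\tau_0a)/D$.*

The term $-\tau_0a^2/D$ remains when $\widehat m$ and $\widehat\tau$ are exact. Controlling $q(r+s)$ alone therefore does not control the bias. (We refer to the condition in the main text of Zheng and Yin, as we have not seen their Appendix C.) Nor is any other estimator uniformly consistent whenever one of the two blocks of fits is right.

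**Proposition 1 (No Double Robustness).** *Take $(\widehat e,\widehat m,\widehat\tau)=(1/3,0,1)$, $q=r=s=1$ and any $J\le\infty$. Consider the laws for which either $e_0=\widehat e$ or $(m_0,\tau_0)=(\widehat m,\widehat\tau)$. For every $n$, every estimator has worst-case expected absolute error at least $1/16$ over these laws.*

The best estimator must therefore depend on which fits are accurate.

### 3.3 Signals That Are Polynomial in the Outcome

#### 3.3.1 Motivation and Construction

For a polynomial $f$ of degree at most $J$, let $f^*$ be the unique polynomial with $\int f^*(y+y')\,d\Phi(y')=f(y)$. For example, $(y^2)^*=y^2-\sigma^2$. This is the classical correction for measurement error (Stefanski, 1989). A *signal of degree $J$* is
$$\Lambda=Wf_1^*(R)+(1-W)f_0^*(R),$$
where $f_0,f_1$ have degree at most $J$ and coefficients that may depend on $V$. Writing $e=\widehat e+a$ and $\tau=\widehat\tau+t$, its bias is the polynomial
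$$B(a,u,t)=e\,f_1\big(u+(1-e)\tau\big)+(1-e)f_0(u-e\tau)-\tau.\tag{3.1}$$

The means of $\widehat\epsilon$ in the two arms, given $V$, are
$$\delta_1=u-\widehat\tau a+(1-e)t,\qquad\delta_0=u-\widehat\tau a-et.\tag{3.2}$$
When $u$ and $t$ are small, $\widehat\epsilon^{\,2}-\sigma^2$ thus estimates $\widehat\tau^2a^2$, a multiple of the troublesome term in Lemma 1. This suggests the *quadratic signal*
$$\Lambda^{Q}=\Lambda^{\rm CATE}+\frac1{2\widehat\tau D}\Big(\frac W{\widehat e}+\frac{1-W}{1-\widehat e}\Big)(\widehat\epsilon^{\,2}-\sigma^2).$$

The second signal leans on the propensity fit. Let $H_j$ be $(y^j)^*$ evaluated at $R$. Define $c_j$ by $\sum_jc_jy^j=y-1+(1-y)^J/J$, so that $c_1=0$. Set
$$\Lambda^{P}=\Lambda^{\rm CATE}-\kappa\widehat\tau\sum_{j\ne1}c_jT_j,\qquad T_j=\frac{H_j}{j-1}\left\{\frac{1-W}{(1-\widehat e)(-\widehat e\,\widehat\tau)^j}-\frac W{\widehat e\,((1-\widehat e)\widehat\tau)^j}\right\}.$$

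The third leans on the CATE fit. Let $h$ be the polynomial with $h(0)=0$ for which $e\mapsto\widehat\tau h'(-e\widehat\tau)$ is the Taylor polynomial of $1/\{e(1-e)\}$ at $\widehat e$ of degree $J-2$. Take $h=0$ if $J=1$. The signal $\Lambda^{T}$ is given by
$$f_w(y)=\widehat\tau+y\,h(y-w\widehat\tau),\qquad w=0,1.$$

Finally, subtract $\partial_uB(0)\,R$ from each of $\Lambda^P$ and $\Lambda^T$, where $B$ is its bias polynomial, and keep the same names. For $J=1$, these two signals reduce to $\Lambda^{\rm CATE}$ and the plug-in signal $\widehat\tau$.

#### 3.3.2 Theoretical Analysis

**Lemma 2 (Higher-Order Orthogonality).** *Let Assumptions 1, 3 and 4 hold, with $J\ge2$ for $\Lambda^Q$. Put $U=|u|(|a|+|u|+|t|)$. Up to constants depending on $c$ and $J$,*
$$|B^Q|\lesssim t^2+|a|^3+U,\qquad|B^P|\lesssim a^2+|a||t|^J+U,\qquad|B^T|\lesssim t^2+|t||a|^{J-1}+U.$$

Our main theorem says that no estimator improves on the best of these signals. Define
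$$\psi_{J,p}=\min\big\{s,\ (q\wedge r)(q+r+s)+\chi\big\},$$
$$\chi=\begin{cases}q^2+q\,s^{J\wedge(p-1)}&\text{if }q\le s,\\[2pt] s^2+\min\big\{s\,q^{(J\wedge p)-1},\ q^{(J+1)\wedge p}\big\}&\text{if }s<q.\end{cases}$$
For $J=p=\infty$, read $\chi=(q\wedge s)^2$.

**Theorem 1 (Minimax Rate).** *Under Assumptions 1–4, for $1\le J<\infty$ and $2\le p\le\infty$,*
$$\mathcal R_n\asymp n^{-\gamma/(2\gamma+k)}+\psi_{J,p},$$
*with constants that do not depend on $n,q,r,s$.*

**Theorem 2 (Gaussian Noise).** *Let Assumptions 1–3 hold and $J=\infty$.*

*(a) If $p=\infty$ and $\max(q,r,s)\le n^{-\eta}$ for a fixed $\eta>0$, then $\mathcal R_n\asymp n^{-\gamma/(2\gamma+k)}+\psi_{\infty,\infty}$.*

*(b) If $2\le p<\infty$, then for large $n$,*
$$n^{-\gamma/(2\gamma+k)}+\exp\Big(-\frac{C\log n}{\log\log n}\Big)\psi_{\infty,p}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-\gamma/(2\gamma+k)}+\psi_{\infty,p}.$$

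Table 1 lists the leading cases.

**Table 1: Order of the First-Stage Term**

| Noise information | Error norm | $\psi_{J,p}$ |
|---|---|---|
| None ($J=1$) | any $p\ge2$ | $\min\{s,\ q(q+r+s)\}$ |
| $2\le J<\infty$ moments | $p=2$ | $\min\{s,\ q(r+s)\}$ |
| Known Gaussian law | $p=\infty$ | $\min\{s,\ (q\wedge s)^2+(q\wedge r)(q+r+s)\}$ |

We next turn to efficiency. Let $k=0$, $J=p=\infty$ and $(q,r,s)=(n^{-\alpha_1},n^{-\alpha_2},n^{-\alpha_3})$ with all $\alpha_i>0$. Fix the fits and an atomless covariate law, and let $P_0$ be the resulting law with zero errors. Let $\mathcal P_n$ contain the laws in the model whose covariate density, relative to $P_0$, is uniformly within $n^{-1/4}$ of one.

The bias terms that matter at the root-$n$ scale are indexed by
$$\mathcal M=\{\nu\in\mathbb N_0^3:\ 0<\nu\cdot\alpha<1/2\}.$$
Let $L_z$ be the likelihood ratio of $(W,Y)$ given $V$ at errors $z=(a,u,t)$, relative to $z=0$. Put
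$$S=(\partial_z^\nu L_z|_{z=0})_{\nu\in\mathcal M},\qquad\Gamma=\mathbb E_0[SS'\mid V],\qquad\iota=(\mathbb 1\{\nu=(0,0,1)\})_{\nu\in\mathcal M}.$$
With $\Gamma^+$ the Moore–Penrose inverse, define
$$\Lambda^\star=\widehat\tau+\iota'\Gamma^+S,\qquad\Omega=\operatorname{Var}_0\widehat\tau(V)+\mathbb E_0[\iota'\Gamma^+\iota].$$

**Theorem 3 (Efficiency).** *In this setting, suppose that $\psi_{\infty,\infty}=o(n^{-1/2})$ and that $\nu\cdot\alpha\ne1/2$ for all $\nu\in\mathbb N_0^3$. Then*
$$\lim_{n\to\infty}\ \inf_{\widehat g}\ \sup_{P\in\mathcal P_n}n\,\mathbb E_P(\widehat g-g_0)^2=\Omega.$$
*The sample mean $\widehat g^\star$ of $\Lambda^\star$ attains this limit, and $\sqrt n(\widehat g^\star-g_0)\xrightarrow{d}\mathcal N(0,\Omega)$ along every sequence in $\mathcal P_n$.*

*Suppose also that all $\alpha_i<1/2$ and $P_0(\widehat e\ne1/2)>0$. Then $\Omega$ is at least the oracle variance $\Omega_0=\operatorname{Var}_0\widehat\tau(V)+\mathbb E_0[\sigma^2/D]$ of Hahn (1998), with equality if and only if $q(q+r+s)=o(n^{-1/2})$.*

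### 3.4 Summary of the Algorithm and Implementation

**Algorithm 1 (Polynomial Orthogonal Estimator).**

*Step 1. First stage.* Obtain the three fits on a separate fold. If $\psi_{J,p}=s$, use the signal $\widehat\tau$. Otherwise:

(a) If $q\le r$, use $\Lambda^{\rm CATE}$.

(b) If $r<q\le s$, use $\Lambda^P$.

(c) If $\max(r,s)<q$, use $\Lambda^{\rm CATE}$ when $J=1$, use $\Lambda^Q$ when $J=2$ and $q^{3\wedge p}<qs$, and use $\Lambda^T$ in all other cases.

*Step 2. Second stage.* On a cube in $[0,1]^k$ of side $n^{-1/(2\gamma+k)}$ containing $x_0$, regress the signal on polynomials in $X$ of degree less than $\gamma$. Report the fit at $x_0$, clipped to $[-2/c,2/c]$. For $k=0$, this is the clipped sample mean.

The upper bounds use Assumption 4 only to obtain unbiased estimators, with bounded variance, of the first $J$ powers of $\mathbb E[R\mid W,V]$. They therefore also apply to Poisson outcomes with bounded means. They apply as well to $J$ measurements of the outcome with a common mean and bounded variance that are independent given $(W,V)$.

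## 4 Illustrative Examples

### 4.1 Case I: Beating the Product Rate

Take $q=n^{-1/6}$, $r=n^{-1/3}$ and $s=n^{-1/4}$ for a stratum effect. Without noise information, the best rate is $n^{-1/3}$, and OE-CATE attains it. With known variance and $L^2$ errors, the best rate is the product $n^{-5/12}$. If the same error bounds hold in $L^3$, then $\Lambda^Q$ attains $n^{-1/2}$.

### 4.2 Case II: The Price in Variance

Take $q=n^{-1/5}$ and $r=s=n^{-1/3}$ in Theorem 3. The product condition $q(r+s)=o(n^{-1/2})$ holds, yet OE-CATE has worst-case bias of order $n^{-2/5}$. The set $\mathcal M$ corresponds to the monomials $a,u,t,a^2$.

A signal with no constant or linear bias equals $\Lambda^{\rm CATE}$ plus Hermite polynomials in $\widehat\epsilon$ of degree at least two in each arm. Only the quadratic ones affect the coefficient of $a^2$. Minimizing the variance subject to cancelling that coefficient gives
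$$\Lambda^\star=\Lambda^{\rm CATE}+\frac{\widehat\epsilon^{\,2}-\sigma^2}{\widehat\tau D},\qquad\Omega=\Omega_0+\mathbb E_0\frac{2\sigma^4}{\widehat\tau^2D^2}.$$
Root-$n$ estimation is thus possible, but no estimator attains the oracle variance uniformly. The price can be large. With $\sigma=\widehat\tau=1$ and $\widehat e\in\{0.1,0.9\}$, the variance rises from about $11$ to about $258$. The ratio $\Omega/\Omega_0$ tends to one as the effect grows relative to the noise.

## 5 Concluding Remarks

The three fits behind OE-CATE can be used more effectively when the marginal regression is more accurate than the propensity score and some noise moments are known. We have determined the size of this gain and, in the Gaussian model, its cost in variance.

Several restrictions remain. The lower bounds in Theorems 1 and 2 concern the worst case over fits, and particular fits may allow faster rates. Fitted effects that cross zero are not covered. Theorem 2(b) leaves a subpolynomial gap. Choosing the signal requires knowledge of the error bounds, and Proposition 1 shows that this requirement cannot be removed entirely.

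## References

Athey, S. and S. Wager. 2019. "Estimating treatment effects with causal forests: An application." arXiv:1902.07409.

Balakrishnan, S., E. H. Kennedy and L. Wasserman. 2023. "The fundamental limits of structure-agnostic functional estimation." arXiv:2305.04116.

Bhattacharyya, A. 1946. "On some analogues of the amount of information and their use in statistical estimation." *Sankhyā* 8:1–14.

Bonhomme, S., K. Jochmans and M. Weidner. 2024. "A Neyman-orthogonalization approach to the incidental parameter problem." arXiv:2412.10304.

Cai, T. T. and M. G. Low. 2011. "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional." *The Annals of Statistics* 39(2):1012–1041.

Gill, R. D. and B. Y. Levit. 1995. "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound." *Bernoulli* 1:59–79.

Gu, Y., Q. Yin, T. Cai and J. Fan. 2026. "Optimally taming biases in black-box models for efficient semiparametric estimation." arXiv:2606.06368.

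Hahn, J. 1998. "On the role of the propensity score in efficient semiparametric estimation of average treatment effects." *Econometrica* 66(2):315–331.

Hu, H. and D. Simchi-Levi. 2026. "Sharp structure-agnostic minimax risk for partial linear models." arXiv:2609.07997.

Jin, J., L. Mackey and V. Syrgkanis. 2025. "It's hard to be normal: The impact of noise on structure-agnostic estimation." arXiv:2507.02275.

Jin, J. and V. Syrgkanis. 2025. "Sharp structure-agnostic lower bounds for general linear functional estimation." arXiv:2512.17341.

Kennedy, E. H. 2023. "Towards optimal doubly robust estimation of heterogeneous causal effects." *Electronic Journal of Statistics* 17(2):3008–3049.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman. 2024. "Minimax rates for heterogeneous causal effect estimation." *The Annals of Statistics* 52(2):793–816.

Lepski, O., A. Nemirovski and V. Spokoiny. 1999. "On estimation of the $L_r$ norm of a regression function." *Probability Theory and Related Fields* 113:221–253.

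Mackey, L., V. Syrgkanis and I. Zadik. 2018. "Orthogonal machine learning: Power and limitations." *International Conference on Machine Learning*.

Robins, J. M. and Y. Ritov. 1997. "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models." *Statistics in Medicine* 16:285–319.

Robins, J. M., A. Rotnitzky and L. P. Zhao. 1994. "Estimation of regression coefficients when some regressors are not always observed." *Journal of the American Statistical Association* 89(427):846–866.

Semenova, V. and V. Chernozhukov. 2021. "Debiased machine learning of conditional average treatment effects and other causal functions." *The Econometrics Journal* 24(2):264–289.

Stefanski, L. A. 1989. "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models." *Communications in Statistics: Theory and Methods* 18(12):4335–4358.

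Waterman, R. P. and B. G. Lindsay. 1996. "Projected score methods for approximating conditional scores." *Biometrika* 83(1):1–13.

Zheng, L. and W. Yin. "A robust estimation approach for conditional marginal effects with binary treatments." Manuscript.

## Appendix A: Upper Bounds

**Proof of Lemma 1.** Write $e=e_0$ and $\tau=\tau_0$. Since $R=u+(W-e)\tau+\epsilon$,
$$\mathbb E[(W-\widehat e)\widehat\epsilon\mid V]=au+\tau e(1-e)-\widehat\tau\{e(1-e)+a^2\}.$$
Substituting $e(1-e)=D+\kappa a-a^2$ gives $tD+a(u+\kappa t-\tau a)$. Divide by $D$ and subtract $t$. ∎

**Proof of Lemma 2.** By Assumption 3, all coefficients of the bias polynomials are bounded. Adding a multiple of $R$ to a signal adds the same multiple of $u$ to its bias. Each of the three signals therefore has $\partial_uB(0)=0$, so that $B(a,u,t)=B(a,0,t)+O(U)$. It remains to treat $u=0$.

For $\Lambda^Q$, the added term has conditional mean
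$$\frac1{2\widehat\tau D}\Big\{\frac e{\widehat e}\delta_1^2+\frac{1-e}{1-\widehat e}\delta_0^2\Big\}=\frac{\widehat\tau a^2-\kappa at}D+O(t^2+|a|^3),$$
by (3.2). This cancels the quadratic part of the bias in Lemma 1.

For $\Lambda^P$,
$$\mathbb E[T_j\mid V]=\frac{(\tau/\widehat\tau)^j}{j-1}\left\{\frac{1-e}{1-\widehat e}\Big(\frac e{\widehat e}\Big)^j-\frac e{\widehat e}\Big(\frac{1-e}{1-\widehat e}\Big)^j\right\}=\Big(\frac\tau{\widehat\tau}\Big)^j\frac aD+O(a^2).$$
Lemma 1 and the definition of $c_j$ then give
$$B^P=-\frac{\kappa\widehat\tau}{JD}\,a\,(-t/\widehat\tau)^J+O(a^2).$$

For $\Lambda^T$, note that $(1-e)\tau-\widehat\tau=t-e\tau$. Hence (3.1) gives
$$B^T=-t+e(1-e)\tau\{h(t-e\tau)-h(-e\tau)\}=t\{e(1-e)\widehat\tau h'(-e\widehat\tau)-1\}+O(t^2).$$
The last expression in braces is $O(|a|^{J-1})$ by the choice of $h$. ∎

**Upper bounds in Theorems 1 and 2.** Put $M=q+r+s$. The errors are bounded by one, so we may lower exponents until each monomial has total degree at most $p$ and then apply Hölder's inequality. Up to constants, $\mathbb E[|B|\mid X]$ is bounded as follows.

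| Signal | Bound |
|---|---|
| $\widehat\tau$ | $s$ |
| $\Lambda^{\rm CATE}$ | $qM$ |
| $\Lambda^P$ | $rM+q^2+qs^{J\wedge(p-1)}$ |
| $\Lambda^T$ | $rM+s^2+sq^{(J\wedge p)-1}$ |
| $\Lambda^Q$ | $rM+s^2+q^{3\wedge p}$ |

This gives $O(\psi_{J,p})$ in cases (a) and (b) of Algorithm 1, and in case (c) when $J\le2$. In case (c) with $J\ge3$, it suffices to show that
$$sq^{(J\wedge p)-1}\le s^2+q^{(J+1)\wedge p}.$$
If $p\le J$, this follows from $s<q$. If $p>J$, it follows from $sq^{J-1}\le s^2+q^{2J-2}$ and $2J-2\ge J+1$.

For Step 2, let $I$ be the cube, $b$ its side and $\phi(X)$ the polynomial basis in rescaled coordinates. The Gram matrix, divided by $nb^k$, has a mean with eigenvalues bounded below and entries with variance $O(1/(nb^k))$. Its inverse is therefore bounded except on an event of probability $O(1/(nb^k))$, where clipping bounds the error. Off that event, the error is at most a constant times the norm of
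$$\frac1{nb^k}\sum_i\mathbb 1\{X_i\in I\}\,\phi(X_i)\{\Lambda_i-\widetilde g(X_i)\},$$
where $\widetilde g$ is the Taylor polynomial of $g_0$ at $x_0$. This vector has mean $O(b^\gamma+\psi_{J,p})$ and variance $O(1/(nb^k))$. The upper bound of Theorem 1 follows.

For Theorem 2(b), use any finite $J\ge p$, for which $\psi_{J,p}=\psi_{\infty,p}$. For Theorem 2(a), use $J\ge1+1/(2\eta)$, for which $\psi_{J,\infty}\le\psi_{\infty,\infty}+n^{-1/2}$. ∎

## Appendix B: Lower Bounds

We use randomization over a fine partition (Robins and Ritov, 1997) and the duality between polynomial approximation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The step specific to our problem is Lemma B.2.

### B.1 Reduction to Random Errors

A *mixed model* draws the errors $z=(a,u,t)$ afresh for each observation from a law $\Pi_V$, and then draws $(W,Y)$ given $(V,z)$. Its target is $\mathbb E[\widehat\tau(V)+t]$. We use mixed models in two settings.

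In this appendix, the fits are $(1/3,0,1)$, the covariates $X$ and $Z\in[0,1]$ are independent and uniform, and $\Pi$ does not depend on $V$. In Appendix C, $k=0$ and the covariate law is atomless.

**Lemma B.1 (Randomization).** *Suppose that every $z$ in the support satisfies the pointwise restrictions of the model. Suppose that the three error bounds hold strictly under the mixed model if $p<\infty$, or surely if $p=\infty$. Then the absolute or squared risk of any bounded estimator in the mixed model is at most its worst-case risk over the original class.*

*Proof.* Partition the covariate space into $N$ cells of equal probability, using only $Z$ in the first setting. Give each cell an independent uniform seed, and generate $z(v)\sim\Pi_v$ from the seed of the cell containing $v$. This defines a random choice of deterministic nuisance functions. In the first setting, $g_0$ is constant.

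Let $N\to\infty$ with $n$ fixed. The target and, for $p<\infty$, the $p$th error moments converge in probability to their mixed-model values. The random law thus belongs to the class with probability tending to one. The observations occupy distinct cells with probability at least $1-n^2/N$, and in that case their errors are independent. The marginal law of the sample therefore converges in total variation to that of the mixed model. The loss is bounded, so the claim follows. ∎

Clipping an estimator never increases its error, so boundedness costs nothing.

**Proof of Proposition 1.** Let the noise be independent with law $\Phi$, Gaussian if $J=\infty$. In the first mixed model, $u=t=0$ and $a=\pm1/6$ with equal probability. By (3.2), $\delta_0=\delta_1=-a$.

In the second, $a=0$, and $\delta_0,\delta_1$ are independent. Each $\delta_w$ has the law of $-a$ given $W=w$ in the first model. This corresponds to $t=\delta_1-\delta_0$ and $u=(\delta_1+2\delta_0)/3$.

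The two laws of the data coincide. In the second model $\mathbb Et=-1/12-1/24=-1/8$, so the targets differ by $1/8$. The construction in Lemma B.1 preserves the restrictions $u=t=0$ and $a=0$, which proves the claim. ∎

### B.2 Bias Terms That Cannot Be Removed Together

Fix $0<\zeta\le1/6$. For $p<\infty$, let
$$K=[-\zeta,\zeta]^3,\qquad\rho(z)=\max\{1,|a|/q,|u|/r,|t|/s\}^p.$$
For $p=\infty$, let $K$ be the centered box with half-sides $\zeta q,\zeta r,\zeta s$, and let $\rho=1$. Write $\|B\|_\rho=\sup_K|B|/\rho$.

**Lemma B.2 (Approximation).** *At the fits $(1/3,0,1)$, every polynomial (3.1) with $\deg f_w\le J$ satisfies*
$$\|B\|_\rho\ge(\zeta/C)^{3J+1}\,\psi_{J,p}$$
*for an absolute constant $C$.*

*Proof.* In this proof, $\succeq$ denotes an inequality up to a factor $(\zeta/C)^{3J+1}$. Here $D=2/9$ and $\kappa=1/3$. Let $b_{ijl}$ be the coefficient of $a^iu^jt^l$ in $B$.

*Step 1: coefficients.* A polynomial of degree $d$ bounded by one on $[-1,1]$ has coefficients at most $3^{d+1}$, as its Chebyshev expansion shows. The degrees of $B$ in $a,u,t$ are at most $J+1,J,J$. For $\lambda\ge1$, we have $\rho\le\lambda^p$ on the box with half-sides $\zeta(\lambda q\wedge1)$, $\zeta(\lambda r\wedge1)$, $\zeta(\lambda s\wedge1)$. Applying the coefficient bound in each variable gives
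$$\|B\|_\rho\succeq|b_{ijl}|\,\lambda^{-p}(\lambda q\wedge1)^i(\lambda r\wedge1)^j(\lambda s\wedge1)^l.\tag{B.1}$$
For $p=\infty$ we use only $\lambda=1$, with $\lambda^{-p}=1$.

*Step 2: identities of second order.* The signals $1,W,R,\Lambda^{\rm CATE}$ span those of degree one. Expand $f_w$ in powers of $\delta_w$ and use Lemma 1. Up to terms of degree three, $B+\tau$ equals an affine function of $(a,u)$ plus
$$\beta\{t+a(u+\kappa t-a)/D\}+A_1\{u-a+(1-\widehat e)t\}^2+A_0\{u-a-\widehat et\}^2.$$
Here $A_0,A_1$ are constants and $\beta=1+B_t$, with subscripts denoting derivatives at zero.

Both squares are annihilated by $\partial_a+\partial_u$, and also by $(\partial_t+(1-\widehat e)\partial_a)(\partial_t-\widehat e\,\partial_a)$. Therefore
$$\begin{aligned}D(B_{au}+B_{uu})&=1+B_t,\\ D(B_{aa}+B_{au})&=-(1+B_t),\\ D(B_{at}+B_{ut})&=\kappa(1+B_t),\\ B_{tt}+\kappa B_{at}-DB_{aa}&=(2+\kappa^2/D)(1+B_t).\end{aligned}$$
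In each line, at least one derivative exceeds an absolute constant in modulus. By (B.1) with $\lambda=1$, we obtain $\|B\|_\rho\succeq$ each of
$$\min\{s,r(q\wedge r)\},\qquad\min\{s,q(q\wedge r)\},\qquad s(q\wedge r),\qquad(q\wedge s)^2.$$

*Step 3: the case $q\le s$.* At $u=0$, formula (3.1) reads
$$B+\tau=\pi_0(e)+e(1-e)\sum_{j=1}^J\pi_j(e)\tau^j,\tag{B.2}$$
where $\pi_0$ is affine and $\deg\pi_j\le j-1$ for $j\ge1$. In particular, $\pi_1$ is constant.

Differentiate this polynomial identity in $t$ and set $t=-1$, that is, $\tau=0$. The function $G(a)=\partial_tB(a,0,-1)$ equals $\pi_1e(1-e)-1$, so $DG'(0)-\kappa G(0)=\kappa$. In terms of coefficients,
$$\sum_{l=1}^J(-1)^{l-1}\,l\,(Db_{10l}-\kappa b_{00l})=\kappa.$$
One of these coefficients has modulus at least $J^{-2}$. Applying (B.1) with $\lambda=1$ and with $\lambda=1/s$ gives
$$\|B\|_\rho\succeq q\,s^{J\wedge(p-1)}.$$

*Step 4: the case $s<q$.* Differentiating (B.2) at $t=0$ gives
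$$\frac{1+\partial_tB(a,0,0)}{e(1-e)}=\sum_{j=1}^Jj\,\pi_j(e).$$
By (B.2), the coefficient of $a^{J-1}$ in $\pi_J$ is $-b_{J+1,0,0}$. The Taylor coefficients of $1/\{e(1-e)\}$ at $1/3$ are $\omega_i=(-1)^i3^{i+1}+(3/2)^{i+1}$. Comparing coefficients of $a^{J-1}$ yields
$$J\,b_{J+1,0,0}+\sum_{i=0}^{J-1}\omega_{J-1-i}\,b_{i01}=-\omega_{J-1}.$$
Since $1/2\le|\omega_i|/3^{i+1}\le3/2$, one of these coefficients has modulus at least $1/7$. Applying (B.1) with $\lambda=1$ and with $\lambda=1/q$ gives
$$\|B\|_\rho\succeq\min\{q^{(J+1)\wedge p},\ s\,q^{(J\wedge p)-1}\}.$$

Steps 2–4 cover every term of $\psi_{J,p}$. ∎

### B.3 Proofs of the Lower Bounds in Theorems 1 and 2

*Two mixed models.* Let $\mathcal F_J$ be the finite-dimensional space of functions $B+\tau$ in (3.1). It is spanned by $e\,\delta_1^j$ and $(1-e)\delta_0^j$ for $0\le j\le J$, and it contains the constants. Let $\Delta$ be the distance from $\tau$ to $\mathcal F_J$ in $\|\cdot\|_\rho$. Lemma B.2 bounds $\Delta$ from below.

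By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $K$ that annihilates $\mathcal F_J$ and satisfies $\int\rho\,d|\mu|=1$ and $\int\tau\,d\mu=\Delta$. Its positive and negative parts $\mu_\pm$ have equal mass, at most $1/2$. Complete $\mu_\pm/2$ to probability measures $\Pi_\pm$ by placing the remaining mass at $z=0$.

The laws $\Pi_\pm$ satisfy the error conditions of Lemma B.1. They give equal means to every function in $\mathcal F_J$, and their targets differ by $\Delta/2$. If the two sample laws are within total variation $1/2$, Le Cam's two-point inequality and Lemma B.1 give $\mathcal R_n\ge\Delta/8$. We now specify the noise.

*Finite $J$.* Let $\xi_0,\dots,\xi_J$ be the Gauss quadrature nodes of $\Phi$, with Lagrange polynomials $\ell_0,\dots,\ell_J$. The quadrature weights $\int\ell_i\,d\Phi$ are positive, and the rule is exact through degree $2J+1$. Given $W=w$ and $z$, set
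$$\mathbb P(\widehat\epsilon=\xi_i)=\int\ell_i(\delta_w+y)\,d\Phi(y).$$
These numbers sum to one. Since $|\delta_w|\le3\zeta$, they are positive for a small $\zeta$ depending only on $J$ and $\Phi$.

By Lagrange interpolation, $\epsilon=\widehat\epsilon-\delta_w$ has the first $J$ moments of $\Phi$. Its moment of order $2J$ equals that of $\Phi$ at $\delta_w=0$, so Assumption 4 holds for small $\zeta$. Each joint probability of $(W,\widehat\epsilon)$ belongs to $\mathcal F_J$ as a function of $z$. The two mixed models therefore have identical data laws, and $\mathcal R_n\gtrsim\psi_{J,p}$.

*Gaussian noise.* Take $\zeta=1/6$ and a finite $J$ to be chosen. The $j$th derivative of the $\mathcal N(0,\sigma^2)$ density has $L^1$ norm at most $\sqrt{j!}/\sigma^j$. Expand the density in each arm in powers of $\delta_w$. The terms through degree $J$ cancel between the two models, so the total variation distance for one observation is at most
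$$\frac{(\max_w\sup_K|\delta_w|/\sigma)^{J+1}}{\sqrt{(J+1)!}}.$$

In part (a), $|\delta_w|\le n^{-\eta}$, and a fixed $J\ge2/\eta$ makes this distance $o(1/n)$. In part (b), $|\delta_w|\le1/2$, and $J=\lceil5\log n/\log\log n\rceil$ does so. Since $\psi_{J,p}\ge\psi_{\infty,p}$, Lemma B.2 gives the stated first-stage terms.

*The regression term.* Take exact fits with $\widehat e=1/3$, $\widehat m=0$ and $\widehat\tau=1+\mathbb 1\{Z>1/2\}$, and fix the noise law. Let $X$ be uniform. Let $\mathbb P(Z>1/2\mid X)=g_0(X)-1$, with $Z$ uniform within each half of $[0,1]$.

Compare $g_0=3/2$ with $3/2$ plus a smooth bump at $x_0$ of width $b=n^{-1/(2\gamma+k)}$ and height $c'b^\gamma$. For $k=0$, the bump is a constant. For small $c'$, both laws are in the model, and the Kullback–Leibler divergence between the samples is $O(c'^2)$. Hence $\mathcal R_n\gtrsim n^{-\gamma/(2\gamma+k)}$. ∎

## Appendix C: Proof of Theorem 3

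*Attainment.* For a polynomial signal, differentiation under the integral gives
$$\partial^\nu(B+\tau)(0)=\mathbb E_0\big[\Lambda\,\partial^\nu_zL_z|_{z=0}\,\big|\,V\big].$$
Thus the constant coefficient of $B$ and those indexed by $\mathcal M$ all vanish if and only if
$$\mathbb E_0[\Lambda\mid V]=\widehat\tau,\qquad\mathbb E_0[\Lambda S\mid V]=\iota.\tag{C.1}$$

By Appendix A with a large fixed $J$, one of our five signals has bias $o(n^{-1/2})$ uniformly on the error box, at least along a subsequence. The signal itself does not depend on $n$. Since $n^{-\nu\cdot\alpha}\gg n^{-1/2}$ for $\nu\in\mathcal M\cup\{0\}$, the coefficient bound in Step 1 of Lemma B.2 shows that it satisfies (C.1).

Its conditional projection on $(1,S)$ is $\Lambda^\star$. Hence $\Lambda^\star$ satisfies (C.1), has the smallest conditional variance among signals that do, and has bounded conditional variance. In each arm, $\Lambda^\star$ is a polynomial in $\widehat\epsilon$ of bounded degree, so its coefficients are bounded uniformly in $V$.

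Every monomial in its bias has $\nu\cdot\alpha>1/2$, so the bias is $o(n^{-1/2})$. Uniformly over $\mathcal P_n$, its variance tends to $\Omega$ and its fourth moment is bounded. This proves the risk limit for $\widehat g^\star$, and Lyapunov's theorem gives asymptotic normality.

*Lower bound.* Fix $A>0$ and set
$$\theta(v)=\Gamma^+\iota\,\mathbb 1\{|\Gamma^+\iota|\le A\},\qquad\Omega_A=\operatorname{Var}_0\widehat\tau+\mathbb E_0[\theta'\iota].$$
Note that $\mathbb E_0[(\theta'S)^2\mid V]=\theta'\iota$. Fix an integer $N\ge1/\min_i\alpha_i$, and let $\Pi_0$ be uniform on the grid
$$\{(iq,jr,ls)/N:\ 0\le i,j,l\le N\}.$$

Inverting a Vandermonde matrix in each coordinate gives signed weights $d_v$ on this grid such that, for $\nu\in\{0,\dots,N\}^3$,
$$\sum_zd_v(z)\frac{z^\nu}{\nu!}=\begin{cases}\theta_\nu(v)&\text{if }\nu\in\mathcal M,\\0&\text{otherwise.}\end{cases}$$
They satisfy $\max_z|d_v(z)|=O(\max_{\nu\in\mathcal M}n^{\nu\cdot\alpha})=o(\sqrt n)$. The map $z\mapsto L_z$ is smooth into conditional $L^2$, uniformly in $v$. Its Taylor expansion of order $N$ has remainder $O(1/n)$ on the grid, so
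$$\sum_zd_V(z)L_z\to\theta'S\quad\text{in }L^2(P_0).\tag{C.2}$$

For $|h|\le H/\sqrt n$, consider the mixed model with covariate density $1+h(\widehat\tau-\mathbb E_0\widehat\tau)$ and error law $\Pi_0+hd_v$. For large $n$, it is a probability model covered by Lemma B.1, and its weights equal $\Pi_0(z)(1+o(1))$. Its target is
$$g_h=\mathbb E_0\big[\{1+h(\widehat\tau-\mathbb E_0\widehat\tau)\}(\widehat\tau+s/2+h\,\theta'\iota)\big],$$
so $dg_h/dh\to\Omega_A$ uniformly.

Put $\bar L=\sum_z\Pi_0(z)L_z$. Then $\bar L\to1$ pointwise, and $\bar L\ge(N+1)^{-3}$ because the grid contains zero. By (C.2) and dominated convergence, the Fisher information satisfies, uniformly in $h$,
$$I(h)=(1+o(1))\left\{\operatorname{Var}_0\widehat\tau+\mathbb E_0\frac{(\sum_zd_V(z)L_z)^2}{\bar L}\right\}\to\Omega_A.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared risk below by $(\mathbb E\,dg_h/dh)^2/\{n\,\mathbb EI(h)+I_{\rm prior}\}$, with expectations over the prior. The cosine-squared prior on $[-H/\sqrt n,H/\sqrt n]$ has $I_{\rm prior}=\pi^2n/H^2$. By Lemma B.1, the lower limit of the normalized minimax risk is at least $\Omega_A^2/(\Omega_A+\pi^2/H^2)$. Letting $H\to\infty$ and then $A\to\infty$ gives $\Omega$.

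*Comparison with the oracle.* If all $\alpha_i<1/2$, then $S$ contains the three first-order scores. Given $V$, they span $W-\widehat e$, $W\widehat\epsilon$ and $(1-W)\widehat\epsilon$, so their span contains $\Lambda^{\rm CATE}-\widehat\tau$. Both $\Lambda^\star$ and $\Lambda^{\rm CATE}$ satisfy the first-order constraints in (C.1), so their difference is orthogonal to this span. Therefore
$$\Omega=\Omega_0+\mathbb E_0(\Lambda^\star-\Lambda^{\rm CATE})^2.$$

The last term vanishes exactly when $\Lambda^{\rm CATE}$ satisfies all of (C.1) almost surely. By Lemma 1 and $P_0(\kappa\ne0)>0$, this means that none of $a^2$, $au$, $at$ is indexed by $\mathcal M$. That is the condition $q(q+r+s)=o(n^{-1/2})$. ∎
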